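# Optimistic Concurrency Control for Gibbs Sampling from Any Starting State

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the cost of running a Gibbs sampler in parallel with exactly its serial law, without assuming weak dependence, rapid mixing or equilibrium. For any strictly positive distribution on $N$ finite-valued variables and any starting state, $T$ random-scan sweeps take $O(NT/m+T\Lambda+N+\Delta)$ expected rounds of $m\le N$ conditional evaluations. Here $\Lambda$ is the logarithm of the total pseudo-likelihood, and $\Delta$ is the relative entropy dissipated over the whole run. For fully collapsed Dirichlet process mixtures of a $d$-dimensional exponential family, $\Lambda$ can be replaced by $O(\bar Kd\log N)$ on every data set, where $\bar K$ is the average number of clusters. In the worst case, both $T\Lambda$ and $\Delta$ are necessary, up to a logarithmic factor, for any algorithm that outputs the trajectory using black-box conditionals. Finally, for the sampler with instantiated cluster parameters that underlies DP-means, we remove $\Delta$ and pay polylogarithmically many rounds for each cluster created or destroyed.

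---

Collapsed Gibbs sampling is a standard way to fit mixture and feature models, and it is hard to parallelize. Once the parameters are integrated out, every assignment depends on every other through the cluster statistics. Locking those statistics leaves little to run concurrently. Updating from stale copies is fast, but it runs a different Markov chain.

Pan et al. [1] proposed **optimistic concurrency control** (OCC) for machine learning: run operations concurrently, validate them, and repair those that no serial execution could have produced. They named collapsed Gibbs sampling as a motivation and suggested accepting operations probabilistically. Their algorithms, however, optimize hard-assignment objectives, and their scalability theorem covers DP-means on well-separated clusters.

The general exact simulation of Liu and Yin [2] is fast when the variables have bounded total influence on one another. Mixture models need not satisfy this, since one new cluster may attract every point. An analysis at equilibrium would not settle the matter either. A sampler for a multimodal posterior may spend its entire run in a mode of negligible mass.

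This paper analyzes OCC for Gibbs sampling from an arbitrary state. The serial cost has two sources. The statistical complexity of the collapsed parameters is paid for in every sweep. The entropy dissipated during burn-in is paid for once. The contributions are:

1. A bound on the rounds needed to simulate any positive, finite-state, random-scan Gibbs sampler exactly from any start.
2. Bounds on the per-sweep term for collapsed log-linear models that do not depend on the prior or on the scale or separation of the data.
3. Black-box lower bounds that match both terms up to a logarithmic factor.
4. A bound with no burn-in term, for any positive likelihood, for the sampler whose small-variance limit is DP-means.

## 1 Optimistic Concurrency Control

Let $\pi$ be a strictly positive distribution on $\Omega^N$, with $\Omega$ finite and $N\ge2$. We call the coordinates *points*, and write $p_j(\cdot\mid z)$ for the conditional law of $z_j$ given $z_{-j}$.

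The serial sampler starts at $Z_0=z_0$ and follows a *schedule* $i_1,\dots,i_n$, where $n=NT$. Step $t$ draws $X_t$ from
$$P_t=p_{i_t}(\cdot\mid Z_{t-1})$$
and writes it into coordinate $i_t$, giving $Z_t$. In the **random scan**, the $i_t$ are independent and uniform. A *sweep* is $N$ steps.

We treat each step as a transaction. A parallel algorithm is **serializable** if, given the schedule, it commits a sequence with the law of $X_1,\dots,X_n$. Its cost is measured in **rounds**. A round evaluates at most $m$ conditionals at states chosen before the round begins. With $P$ processors making $b$ evaluations each, $m=Pb$. The serial sampler uses $n$ rounds, and perfect scaling would use $n/m$.

### 1.1 The OCC Pattern for Sampling

Nearly every Gibbs update that moves a point changes the other conditionals, so conflicts are frequent. They are often small, and a joint randomized test can absorb many of them at once. We use the block verification rule of Sun et al. [3].

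> **Algorithm 1: Validate**
>
> **Input:** independent drafts $Y_t\sim Q_t$ for $t=1,\dots,k$, and the true conditionals $P_t$ evaluated after applying $Y_1,\dots,Y_{t-1}$.
>
> 1. Set $w_0=1$ and $w_t=\min\{1,\,w_{t-1}P_t(Y_t)/Q_t(Y_t)\}$.
> 2. Set $r_t(y)=(w_{t-1}P_t(y)-Q_t(y))_+$ and $R_t=\sum_y r_t(y)$.
> 3. Independently mark each $t\le k$ with probability $R_t/(R_t+1-w_{t-1})$, where $0/0=1$. Mark $k+1$ with probability $w_k$. Let $\tau$ be the largest marked index.
> 4. If $\tau=k+1$, commit all drafts. Otherwise commit $Y_1,\dots,Y_{\tau-1}$, followed by one draw from $r_\tau/R_\tau$.

Index 1 is always marked, so at least one step is committed. Each $w_t$ is a prefix product of likelihood ratios divided by its running maximum, so validation is itself parallel.

## 2 OCC for Gibbs Sampling

### 2.1 OCC Gibbs

Each point optimistically assumes that its conditional has not changed since its last update.

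> **Algorithm 2: OCC Gibbs**
>
> Give every point $j$ a cached distribution $c_j$, initially uniform. Repeat the following *epoch* until $n$ steps are committed.
>
> 1. Take the next $m$ uncommitted steps, or all that remain.
> 2. Draft $Y_t\sim Q_t:=c_{i_t}$ independently for these steps.
> 3. In parallel, evaluate each $P_t$ at the state produced by the earlier drafts.
> 4. Run Validate. For each committed step $t$, in order, set $c_{i_t}\leftarrow P_t$.

An epoch is one round. When the conditionals depend on additive sufficient statistics, a prefix sum over the drafted changes gives each processor the statistics at the start of its block.

### 2.2 OCC for Collapsed Mixtures

Consider data $x_1,\dots,x_N$ and a Dirichlet process mixture with concentration $\alpha>0$, base measure $G_0$ and likelihood $f>0$. Assume that the marginal likelihoods
$$\mathcal M(S)=\int\prod_{j\in S}f(x_j\mid\phi)\,G_0(d\phi)$$
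are finite. The fully collapsed sampler [4, Algorithm 3] removes a point $j$. It then places $j$ in a remaining cluster $S$ with weight $|S|\,\mathcal M(S\cup\{j\})/\mathcal M(S)$, or in a new cluster with weight $\alpha\mathcal M(\{j\})$.

To apply Algorithm 2, take $\Omega=[N]$ and give each new cluster a uniformly random unused label. Let $K(z)$ be the number of labels used by $z$. The labeled chain is the Gibbs sampler for
$$\pi(z)=\Pr(\text{partition induced by }z\mid x)\cdot\frac{(N-K(z))!}{N!}.\tag{1}$$
Forgetting the labels recovers the usual chain exactly.

### 2.3 OCC for the Sampler Behind DP-Means

DP-means is the small-variance limit [5] of a sampler that keeps a parameter $\phi_k$ for each cluster [4, Algorithm 2]. Put $w_{jk}=f(x_j\mid\phi_k)$ and $a_j=\alpha\mathcal M(\{j\})$. Let $n_k$ be the size of cluster $k$, and $n_k^{-j}$ its size without $j$.

Point $j$ joins cluster $k$ with weight $n_k^{-j}w_{jk}$. With weight $a_j$ it opens a new cluster, whose parameter is drawn from the posterior given $x_j$. Existing parameters stay fixed within a sweep. Call a step **structural** if it opens a cluster or updates a point that is alone in its cluster.

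We divide a sweep into *phases*, each ending at a structural step or at the end of the sweep. A phase that starts with clusters $1,\dots,K$ follows an *auxiliary chain*. In this chain, $j$ takes label $k\ge1$ with weight $w_{jk}\max(n_k^{-j},1)$, and a dummy label $0$ with weight $a_j$. It agrees with the sampler until the first structural step.

Step $s$ of a phase receives independent standard exponentials $E_{s,0},\dots,E_{s,K}$. Given weights $v$, it chooses the label minimizing $E_{s,k}/v_k$. Let $L=\lceil C_0\log N\rceil$ for a large absolute constant $C_0$.

> **Algorithm 3: one window of a phase**
>
> Suppose $t$ steps of the phase are complete. Let $u_k=n_k+1$ in the current state.
>
> 1. Take the next $\max\{1,\min\{m,\lfloor t/(12L^3)\rfloor\}\}$ steps, stopping at the end of the sweep. Guess that none changes a label.
> 2. Repeat $\lceil5\log_2N\rceil$ times: recompute all guesses in parallel, each from the counts implied by the earlier guesses. Use the *floored* weights $w_{jk}\max(n_k^{-j},1,u_k/(3L))$ for $k\ge1$.
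> 3. Recompute once with the auxiliary chain's own weights. If no guess changes, accept the window. Otherwise run it serially.
> 4. If the window contains a structural step, discard everything after the first one. If its point was alone, redo that step with the sampler's weights and fresh randomness. Otherwise open the new cluster. Then start a new phase.

## 3 Analysis of Correctness and Scalability

Correctness needs no assumption on the schedule.

**Theorem 3.1 (Serializability).** *For every starting state and schedule, Algorithms 2 and 3 commit sequences with exactly the laws of their serial samplers.*

The proof is in Appendix A. For Algorithm 2, it restates the correctness of block verification [3].

**Scalability.** Define the pseudo-likelihood [6] and its log-total by
$$\mathrm{PL}(z)=\prod_{j=1}^Np_j(z_j\mid z),\qquad\Lambda=\log\sum_z\mathrm{PL}(z).$$
For a product distribution, $\Lambda=0$. To allow a varying number of clusters, call $\kappa:\Omega^N\to\mathbb R$ a **complexity bound** if
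$$\sum_z e^{-\kappa(z)}\,\mathrm{PL}(z)\le1.$$
The constant $\Lambda$ is one such bound.

Let $\nu_t$ be the law of $Z_t$ given the schedule. The **dissipation** of the run is
$$\Delta=\mathrm{KL}(\nu_0\|\pi)-\mathbf E\,\mathrm{KL}(\nu_n\|\pi).$$
Since $\nu_0$ is a point mass and $\nu_n$ has entropy at most $N\log|\Omega|$,
$$\Delta\le\min\left\{\log\frac1{\pi(z_0)},\;\;N\log|\Omega|+\mathbf E\log\frac{\pi(Z_n)}{\pi(z_0)}\right\}.\tag{2}$$
The first bound does not depend on $T$. The second involves only the improvement in log probability that the chain achieves.

**Theorem 3.2 (Scalability from any start).** *Let $\pi$ be strictly positive on a finite space $\Omega^N$, and let $\kappa$ be a complexity bound. For the random scan, any $z_0$ and any $m\le N$, Algorithm 2 satisfies*
$$\mathbf E[\text{rounds}]\le5\left\lceil\frac nm\right\rceil+1000e\left(N+20\Delta+\frac{10}N\sum_{t=0}^{n-1}\mathbf E\,\kappa(Z_t)\right).$$
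*In particular, $T$ sweeps take $O(NT/m+T\Lambda+N+\Delta)$ expected rounds.*

The algorithm does not need to know $\Lambda$ or $\Delta$. The bound is amortized: it gives a speedup of order $m$ when $m\le N/(1+\Lambda)$ and $T\ge m(1+\Delta/N)$. The mixing time plays no role.

The proof (Appendix B) compares the conditionals at two consecutive visits to a point. The value held between the visits was drawn from the first conditional. If little entropy is dissipated, it also resembles a draw from the second. A small total pseudo-likelihood then forces both conditionals to be nearly determined by the points untouched between the visits. The cached conditional is therefore a good draft.

The next result bounds $\Lambda$ for collapsed models. Its proof and that of its corollary are in Appendix C.

**Proposition 3.3.** *Suppose that $\pi(z)=\int\prod_j\mu_{\theta,j}(z_j)\,\xi(d\theta)$ is a mixture of product distributions. Then*
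$$\Lambda\le\log\sum_z\sup_\theta\prod_j\mu_{\theta,j}(z_j).\tag{3}$$
*The right side is at most $\log M$ if there are $M$ components. It is at most $2+5D\log(N|\Omega|)$ if*
$$\mu_{\theta,j}(y)\propto b_j(y)\exp\langle\eta(\theta),s_j(y)\rangle,\qquad b_j>0,\quad\eta(\theta)\in\mathbb R^D.$$

The right side of (3) is Shtarkov's minimax coding regret [7]. It does not involve $\xi$, so the prior on the collapsed parameters is irrelevant.

For example, take a linear-Gaussian model with $K$ binary features in $\mathbb R^d$, and update all features of a point jointly. Then $|\Omega|=2^K$ and $D\le K+Kd+K^2$, so $\Lambda=O(K(K+d)(K+\log N))$.

**Corollary 3.4 (Collapsed Dirichlet process mixtures).** *In Section 2.2, let $f$ be an exponential family of dimension $d\ge1$. For any data, $\alpha$, $G_0$ and starting partition, and any $m\le N$, Algorithm 2 performs $T$ random-scan sweeps in*
$$O\!\left(\frac{NT}m+T\bar Kd\log N+N\log N+\max(\Gamma,0)\right)$$
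*expected rounds. Here $\bar K$ is the expected number of clusters averaged over the run, and $\Gamma$ is the expected increase in the log posterior of the partition. The implied constant is absolute.*

When the cluster parameters are instantiated, burn-in can be parallelized too.

**Theorem 3.5 (No burn-in term).** *Consider the sampler of Section 2.3, with any positive likelihood and any starting state. Let $S$ be the number of structural steps in one random-scan sweep. For $m\le N$, Algorithm 3 performs the sweep in*
$$O\!\left(\frac Nm\log N+(1+\mathbf ES)\log^5N\right)$$
*expected rounds.*

This is a positive-temperature counterpart of the DP-means theorem in [1]. It charges only for creating and destroying clusters, however many points move between existing ones. The proof is in Appendix D.

## 4 Limits of Scalability

A *simulator* for a family of distributions receives $z_0$ and the random schedule. It may query $m$ full conditionals per round, at arbitrary states. For each member of the family, it must output a sequence whose joint law with the schedule is within total variation $1/2$ of the serial law. It need not follow the OCC pattern.

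**Theorem 4.1.** *Let $N\ge2$, let $T$ exceed an absolute constant, and allow $m\ge n=NT$ queries per round.*

*(a) For each $2\le D\le N$, there is a family of positive distributions with $\Lambda=O(D\log m)$, $\Delta=O(N\log m)$ and entropy at most $1$, on some member of which any given simulator needs $\Omega(TD)$ expected rounds.*

*(b) For each $N\le\ell\le n/4$, there is a family of positive distributions with $\Lambda=O(\log m)$ and $\Delta=O(\ell\log m)$, on some member of which any given simulator needs $\Omega(\ell)$ expected rounds.*

The proof is in Appendix E. Over these ranges, $T\Lambda+\Delta$ is the worst-case round complexity up to a factor $O(\log n)$, even with polynomially many processors. Part (a) also shows that entropy measures of $\pi$ cannot replace $\Lambda$. A distribution concentrated almost entirely on one state can have a metastable region in which the sampler is serial.

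## 5 Related work

Distributed samplers for collapsed models commonly tolerate stale counts [8] or switch to another chain with the correct stationary law [9, 10, 11]. Graph coloring [12] preserves serial semantics, but it needs a sparse dependency graph.

Liu and Yin [2] simulate single-site dynamics exactly when the Dobrushin influence matrix has bounded norm. Chen et al. [13] relax this condition for a chain arising in ferromagnetic Ising sampling, and Grazzi and Zanella [14] study related iterations for Metropolis chains. Theorem 3.2 needs no influence bound. It does not subsume [2], because a sparse, weakly coupled model can have $\Lambda$ of order $N$.

Algorithm 3 takes its fixed-point iteration with shared randomness from [2]. Its growing windows follow the prefix analysis of random greedy independent sets [15]. The additional ingredient is a proof that cluster growth rates quickly become small from any state.

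Anari et al. [16] use speculation to sample arbitrary distributions in about $\sqrt N$ rounds. Chen, Cong and Li [17] obtain approximate parallel samplers whose cost is controlled by dual total correlation. Both use marginals conditioned on partial assignments, which a Gibbs sampler generally cannot compute.

Two earlier ideas underlie Lemma B.1. Austin [18] bounds the dual total correlation of low-complexity Gibbs measures. Liu et al. [19] use entropy dissipation to study chains that have not mixed. Our lemma bounds the dual total correlation of an arbitrary law by $\Lambda$ plus its dissipation rate.

The harmonic-mean identity in Appendix C is standard in Bayesian cross-validation [20]. Regret bounds independent of the scale of the data are known for logistic models [21], and we prove the form that we need.

## 6 Discussion

Probabilistic validation, as suggested in [1], makes random-scan Gibbs sampling serializable at a cost governed by model complexity and burn-in. The guarantee holds whether or not the chain finds the dominant mode.

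The results have limits. The scalability bounds do not cover fixed scan orders. The constants are large, and we report no experiments. The lower bounds use artificial black-box distributions and require the whole trajectory as output, so particular models may admit faster algorithms, as Theorem 3.5 illustrates. We do not know whether the dependence on structural steps in that theorem can be removed.

## Appendix A. Proof of serializability

### A.1 The law of one epoch

Fix an epoch of $k$ steps and condition on everything before it. Let $X_1,\dots,X_k$ be a serial run of these steps, and let $U$ be an independent uniform variable on $[0,1]$. Put
$$\mathcal L_t=\prod_{s\le t}\frac{Q_s(X_s)}{P_s(X_s)},\qquad M_t=\min_{0\le s\le t}\mathcal L_s.$$

**Lemma A.1.** *The committed string has the law of the serial run stopped at the first $t$ with $M_t<U$, or at $k$ if there is no such $t$.*

*Proof.* We show by downward induction that $\Pr(\tau>t\mid Y_{\le t})=w_t$. This holds for $t=k$. If it holds for $t$, then
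$$\Pr(\tau>t\mid Y_{<t})=\sum_y\min\{Q_t(y),w_{t-1}P_t(y)\}=w_{t-1}-R_t.$$
Given $Y_{<t}$, the mark at $t$ is independent of the later marks. Hence $\Pr(\tau=t\mid Y_{<t})=R_t$, and the claim follows for $t-1$.

Write $P(y_{\le t})$ and $Q(y_{\le t})$ for the serial and draft probabilities of a string. The recursion for $w_t$ gives $Q(y_{\le t})w_t=P(y_{\le t})M_t$. So the probability of committing $y_{\le t}$ with $\tau=t$ is
$$Q(y_{<t})\,r_t(y_t)=P(y_{\le t})(M_{t-1}-\mathcal L_t)_+=P(y_{\le t})(M_{t-1}-M_t).$$
The probability of committing $y_{\le k}$ with $\tau=k+1$ is $P(y_{\le k})M_k$. These are the probabilities for the stopped serial run. ∎

### A.2 Proof of Theorem 3.1

By Lemma A.1, an epoch of Algorithm 2 commits a serial run cut at a randomized stopping time. Continuing serially from that time gives the serial law. Induction on the number of remaining steps proves the claim, for any positive caches.

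In Algorithm 3, suppose that step 3 changes no guess. By induction along the window, the guesses then equal the auxiliary trajectory defined by the exponentials. Otherwise that trajectory is computed serially.

Before the first structural step, all listed clusters are nonempty. If the updated point is not alone, then every $n_k^{-j}\ge1$, so the auxiliary weights are the sampler's weights. Whether the point is alone is determined before its draw, and in that case step 4 performs a serial update. Each phase thus follows the serial sampler up to a stopping time, and the same induction applies. ∎

### A.3 Progress in an epoch

Let $h(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$ be the squared Hellinger distance. We use four standard facts:

- $0\le h\le1$;
- $h$ is convex in each argument;
- $2h(P,Q)\le\mathrm{KL}(P\|Q)$;
- $\sqrt h$ is a metric, so $h(a,c)\le2h(a,b)+2h(b,c)$.

Call an epoch *productive* if it commits all its steps, or if the sum of $h(P_t,Q_t)$ over its committed steps exceeds $1/50$.

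**Lemma A.2.** *Given the past, an epoch is productive with probability at least $1/5$.*

*Proof.* Use the representation of Lemma A.1, and put $h_t=h(P_t,Q_t)$. Let $\sigma$ be the largest $t\in\{0,\dots,k\}$ with $h_1+\dots+h_t\le1/50$. The event $\{\sigma\ge t\}$ depends only on $X_{<t}$. Therefore
$$S_t=\prod_{s\le\min(t,\sigma)}\frac{\sqrt{Q_s(X_s)/P_s(X_s)}}{1-h_s}$$
is a martingale with mean 1.

We have $\prod_{s\le\sigma}(1-h_s)\ge0.98$ and $\mathbf E\mathcal L_\sigma=1$. Hence $\operatorname{Var}S_k\le0.98^{-2}-1<1/24$. By Doob's maximal inequality, $\min_tS_t\ge1/2$ with probability at least $5/6$. On that event $M_\sigma\ge0.49^2>0.24$.

Thus $U\le M_\sigma$ with probability at least $1/5$. When this happens, at least $\min(\sigma+1,k)$ steps are committed, so the epoch is productive. ∎

## Appendix B. Proof of the scalability bound (Theorem 3.2)

### B.1 An inequality for arbitrary laws

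For a law $\nu$ on $\Omega^N$, write $\nu^j(\cdot\mid z_A)$ for the conditional law of $z_j$ given $z_A$. Define
$$e_j(\nu)=\mathbf E_\nu\,\mathrm{KL}\big(\nu^j(\cdot\mid z_{-j})\,\|\,p_j(\cdot\mid z)\big),\qquad\mathcal E(\nu)=\sum_je_j(\nu).$$

The chain rule gives $\mathrm{KL}(\nu\|\pi)=\mathrm{KL}(\nu_{-j}\|\pi_{-j})+e_j(\nu)$. Updating $j$ preserves the first term and removes the second. Since $i_t$ is uniform and independent of $\nu_{t-1}$, summing over $t$ gives
$$\frac1N\sum_{t=1}^n\mathbf E\,\mathcal E(\nu_{t-1})=\Delta.\tag{4}$$

**Lemma B.1.** *Order the points arbitrarily, and let $A_j$ be the set of predecessors of $j$. For every law $\nu$,*
$$\sum_j\mathbf E_\nu\,h\big(p_j(\cdot\mid z),\,\nu^j(\cdot\mid z_{A_j})\big)\le\Phi(\nu):=2\mathcal E(\nu)+\mathbf E_\nu\kappa.$$

*Proof.* Apply $h(a,c)\le\mathrm{KL}(b\|a)+\mathrm{KL}(b\|c)$ with $b=\nu^j(\cdot\mid z_{-j})$. The first divergences sum to $\mathcal E(\nu)$. The second sum to the dual total correlation of $\nu$, namely
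$$\mathbf E_\nu\log\frac{\prod_j\nu^j(z_j\mid z_{-j})}{\prod_j\nu^j(z_j\mid z_{A_j})}=\mathcal E(\nu)+\mathbf E_\nu\log\frac{\mathrm{PL}(z)}{\nu(z)}.$$
Here we used $\prod_j\nu^j(z_j\mid z_{A_j})=\nu(z)$. Finally, Jensen's inequality gives
$$\mathbf E_\nu\log\frac{e^{-\kappa(z)}\mathrm{PL}(z)}{\nu(z)}\le\log\sum_ze^{-\kappa(z)}\mathrm{PL}(z)\le0.\qquad∎$$

### B.2 Consecutive visits

Let $\delta_t=h(P_t,P_s)$, where $s<t$ is the previous visit to $i_t$. At a first visit, use the initial cache in place of $P_s$.

**Lemma B.2.** *For the random scan,*
$$\mathbf E\sum_{t=1}^n\delta_t\le N+20\Delta+\frac{10}N\sum_{t=0}^{n-1}\mathbf E\,\kappa(Z_t).$$

*Proof.* First visits contribute at most $N$. Extend the schedule indefinitely, so that almost surely every point is visited again.

Fix the schedule, and consider consecutive visits $s<t$ to a point $j$. Let $A$ be the set of other points not visited between $s$ and $t$. Their values, denoted $Z_A$, are the same in $Z_{s-1}$ and $Z_{t-1}$. Point $j$ holds $X_s$ in $Z_{t-1}$. Consequently,
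$$r:=\nu_{t-1}^j(\cdot\mid Z_A)=\mathbf E[P_s\mid Z_A],\qquad\delta_t\le2h(P_t,r)+2h(P_s,r).$$
We charge the first term to $t$ and the second to $s$.

*The charge to $t$.* Fix $i_1,\dots,i_{t-1}$. Order the points by their most recent visit, with unvisited points first. If $i_t=j$ is not a first visit, then $A$ is the set of predecessors of $j$. Neither this order nor $\nu_{t-1}$ depends on $i_t$. By Lemma B.1, the expected contribution of $h(P_t,r)$ is at most $\Phi(\nu_{t-1})/N$.

*The charge to $s$.* Fix the whole schedule except $i_s$. Order the points by their first visit after $s$, latest first. If $i_s=j$, then $A$ is again the set of predecessors of $j$.

Put $r'=\nu_{s-1}^j(\cdot\mid Z_A)$. Since $r=\mathbf E[P_s\mid Z_A]$, convexity gives $\mathbf E\,h(r,r')\le\mathbf E\,h(P_s,r')$. Therefore
$$\mathbf E\,h(P_s,r)\le2\mathbf E\,h(P_s,r')+2\mathbf E\,h(r',r)\le4\mathbf E\,h(P_s,r').$$
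Neither the order nor $\nu_{s-1}$ depends on $i_s$. Averaging over $i_s$ and applying Lemma B.1 bounds this by $4\Phi(\nu_{s-1})/N$.

Each step receives at most one charge of each kind. The charges therefore total at most $(10/N)\sum_{t=1}^n\mathbf E\,\Phi(\nu_{t-1})$ in expectation. Now apply (4). ∎

### B.3 Counting epochs

A point may appear several times in one epoch, so its cache may be several visits old. Let $t=t_0>t_1>\dots>t_{k-1}$ be the visits to $i_t$, up to time $t$, in the epoch that commits $t$. The triangle inequality and Cauchy–Schwarz give
$$h(P_t,Q_t)\le\Big(\sum_{l<k}\sqrt{\delta_{t_l}}\Big)^2\le\sum_{l<k}2^{l+1}\delta_{t_l}.$$

Let $V_u$ count the visits to $i_u$ in steps $u+1,\dots,u+m-1$. A step $u$ appears as $t_l$ at most once for each $l\le V_u$, and never for larger $l$. Summing over committed steps,
$$\sum_th(P_t,Q_t)\le4\sum_u2^{V_u}\delta_u.$$

The right side depends only on the schedule and the committed trajectory, which have the serial law by Theorem 3.1. Under that law $V_u$ is independent of $\delta_u$, and $\mathbf E\,2^{V_u}=(1+1/N)^{m-1}\le e$.

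At most $\lceil n/m\rceil+50\sum_th(P_t,Q_t)$ epochs are productive. By Lemma A.2,
$$\mathbf E[\text{rounds}]\le5\lceil n/m\rceil+1000e\,\mathbf E\sum_u\delta_u.$$
Lemma B.2 completes the proof. ∎

## Appendix C. Proof of the complexity bounds

### C.1 Proof of Proposition 3.3

Under the posterior of $\theta$ given $z$,
$$\mathbf E\left[\frac1{\mu_{\theta,j}(z_j)}\,\middle|\,z\right]\le\frac{\pi(z_{-j})}{\pi(z)}=\frac1{p_j(z_j\mid z)},\tag{5}$$
with equality when the components are positive. Jensen's inequality gives $\log p_j(z_j\mid z)\le\mathbf E[\log\mu_{\theta,j}(z_j)\mid z]$. Summing over $j$ shows that $\mathrm{PL}(z)\le\sup_\theta\prod_j\mu_{\theta,j}(z_j)$, which proves (3). With $M$ components, bound the supremum by the sum.

In the log-linear case, put $R=N|\Omega|$ and $\ell_{jy}(\eta)=\log b_j(y)+\langle\eta,s_j(y)\rangle$. Classify the vectors $\eta\in\mathbb R^D$ by the signs, in $\{-,0,+\}$, of
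$$\ell_{jy}(\eta)-\ell_{jy'}(\eta)-\log(i/R),\qquad j\in[N],\quad y,y'\in\Omega,\quad i\in[R].$$
There are at most $R^3$ such affine functions. The standard bound on faces of a hyperplane arrangement gives at most $\sum_{i\le D}2^i\binom{R^3}{i}\le(2R^3+1)^D$ classes.

Fix a class, a representative $\eta'$ and a point $j$. All members $\eta$ of the class have the same maximizers of $\ell_{jy}$ over $y$. Define
$$a_\eta(y)=\exp\big(\ell_{jy}(\eta)-\max_{y'}\ell_{jy'}(\eta)\big),\qquad B_\eta=\sum_ya_\eta(y)\ge1.$$
Then $|a_\eta(y)-a_{\eta'}(y)|\le1/R$, and so $|B_\eta-B_{\eta'}|\le1/N$. It follows that
$$\frac{a_\eta(y)}{B_\eta}\le\Big(1+\frac1N\Big)\frac{a_{\eta'}(y)+1/R}{B_{\eta'}}.$$
The right side is independent of $\eta$, and its sum over $y$ is at most $(1+1/N)^2$. Each class thus contributes at most $e^2$ to the sum in (3). Since $2R^3+1\le R^5$ for $R\ge2$, the bound follows. ∎

### C.2 Proof of Corollary 3.4

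Write $f(x\mid\phi)=b(x)\exp(\langle\phi,s(x)\rangle-\psi(\phi))$. Fix $z$, with label set $A$ of size $K$ and clusters $S_k$ of sizes $n_k$. Let $J$ be the set of points that are not alone in their clusters.

For each $k\in A$, independently draw $g_k\sim\mathrm{Gamma}(n_k,1)$ and draw $\phi_k$ from its posterior given $S_k$. Let $\theta$ denote all these variables, and set
$$\mu_{\theta,j}(k)=\frac{g_kf(x_j\mid\phi_k)}{\sum_{l\in A}g_lf(x_j\mid\phi_l)}.$$

Let $j\in J$ and $k=z_j$. Since $\mathbf Eg_l=n_l$ and $\mathbf E[1/g_k]=1/(n_k-1)$,
$$\mathbf E\frac1{\mu_{\theta,j}(k)}=1+\sum_{l\ne k}\frac{n_l\,\mathcal M(S_l\cup\{j\})/\mathcal M(S_l)}{(n_k-1)\,\mathcal M(S_k)/\mathcal M(S_k\setminus\{j\})}\le\frac1{p_j(k\mid z)}.$$
The inequality holds because the last expression also includes the weight of a new cluster. Argue as after (5), bounding the factors of singleton points by 1. This gives
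$$\mathrm{PL}(z)\le\sup_\theta\prod_{j\in J}\mu_{\theta,j}(z_j).$$

This family is log-linear in the $K(d+1)$ parameters $(\phi_k,\log g_k-\psi(\phi_k))$. There are at most $N^K(N+1)^K$ ways to choose $A$ and to specify which labels hold which singletons. For each choice, Appendix C.1 bounds the sum over $z_J$. Hence
$$\sum_{z:K(z)=K}\mathrm{PL}(z)\le N^K(N+1)^K\exp\big(2+10K(d+1)\log N\big).$$

For a large absolute constant $C$, this is at most $2^{-K}\exp(CKd\log N)$. So $\kappa(z)=CK(z)d\log N$ is a complexity bound. By (1) and (2), $\Delta\le2N\log N+\Gamma$. Apply Theorem 3.2. ∎

## Appendix D. Proof of the bound without burn-in (Theorem 3.5)

Fix a phase. It begins at a stopping time, so its schedule is again independent and uniform. Let $Z_0,\dots,Z_N$ be its auxiliary chain, continued past the end of the phase if necessary. For $k\ge1$, put
$$u_k(z)=n_k(z)+1,\qquad W_j(z)=a_j+\sum_{k\ge1}w_{jk}u_k(z),\qquad\rho_k(z)=\frac1N\sum_j\frac{w_{jk}}{W_j(z)}.$$
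We repeatedly use $u_k/3\le\max(n_k^{-j},1)\le u_k$.

**Lemma D.1.** *With probability $1-O(N^{-3})$, for all $k\ge1$ and $0\le s\le t\le N$,*
$$u_k(Z_t)\ge u_k(Z_s)/L\qquad\text{and}\qquad t\,\rho_k(Z_t)\le L^2.$$

*Proof.* Given $Z_s$, each member of cluster $k$ is unvisited for the next $N$ steps with probability at least $1/4$. Empty-bin indicators are negatively associated and obey the usual Chernoff bounds [22]. So fewer than $n_k/8$ members stay unvisited with probability at most $e^{-n_k/32}$.

A union bound over $s$ and $k$ proves the first inequality whenever $n_k(Z_s)\ge200\log N$. For smaller clusters it follows from $u_k\ge1$, provided $C_0$ is large.

Now fix a state, and write $u=u_k$ and $\rho=\rho_k$. In one step, $u$ increases with probability at least $u\rho/3-(u-1)/N$. It decreases with probability at most $(u-1)/N$. Its next value $u'$ therefore satisfies
$$\mathbf E\frac1{u'}\le\frac1u\Big(1-\frac\rho6+\frac2N\Big).$$
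Thus $\exp\big(\sum_{s<t}(\rho_k(Z_s)/6-2/N)\big)/u_k(Z_t)$ is a supermartingale, and
$$\mathbf E\exp\Big(\frac16\sum_{s<N}\rho_k(Z_s)\Big)\le e^2(N+1).$$

By Markov's inequality, $\sum_{s<N}\rho_k(Z_s)\le L$ for all $k$ with probability $1-O(N^{-3})$. The first inequality gives $W_j(Z_t)\ge W_j(Z_s)/L$, and hence $\rho_k(Z_t)\le L\rho_k(Z_s)$. Summing over $s<t$ proves the second. ∎

We also need a standard property of exponential races. For positive weights $v$ and $v'$, label $k$ wins both races with probability
$$\Big(\sum_l\max(v_l/v_k,\,v'_l/v'_k)\Big)^{-1}\ge\frac{\min(v_k,v'_k)}{\sum_l\max(v_l,v'_l)}.$$
So the winners differ with probability at most $\sum_k|v_k-v'_k|/\sum_kv_k$.

Consider a window of length at least 2, starting from a state $Z_t$ with $t\rho_k(Z_t)\le L^2$ for all $k$. Let $\tilde X$ be the serial run of this window with floored weights. Let $F_i$ count the guesses that differ from $\tilde X$ after $i$ iterations.

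Before a given step, compare the states implied by the $i$-th guesses and by $\tilde X$. Let $d_k$ count the points that have label $k$ in exactly one of them. Then $\sum_kd_k\le2F_i$. The $d_k$ depend only on earlier steps, so they are independent of the current point and its exponentials.

The floored weights of point $j$ sum to at least $W_j(Z_t)/(3L)$. Given the earlier steps, the next guess is therefore wrong with probability at most
$$\frac1N\sum_j\frac{3L\sum_{k\ge1}w_{jk}d_k}{W_j(Z_t)}=3L\sum_{k\ge1}d_k\,\rho_k(Z_t)\le\frac{3L^3}t\sum_kd_k.$$
The window has at most $t/(12L^3)$ steps, so $\mathbf EF_{i+1}\le\mathbf EF_i/2$. After step 2, all guesses equal $\tilde X$ except with probability $N^{-4}$. A window of length 1 converges immediately.

On the event of Lemma D.1, the extra floor changes no weight along the auxiliary trajectory, so $\tilde X$ is that trajectory. A phase therefore resorts to serial execution with probability $O(N^{-3})$, at a cost of at most $N$ rounds. Over all phases, this adds $O(1)$ expected rounds.

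Once $t\ge12L^3$, each window not capped by $m$ or by the end of the phase multiplies $t$ by at least $1+1/(24L^3)$. A sweep thus has $O(N/m+(1+S)L^3\log N)$ windows, each costing $O(\log N)$ rounds. ∎

## Appendix E. Proof of the lower bounds (Theorem 4.1)

In each part we choose $\pi$ at random. We identify a property that the serial trajectory has with probability at least $0.8$, so a simulator's output has it with probability at least $0.3$. We then show that the probability of producing such an output in few rounds is at most $0.01$. The simulator must use many rounds with probability at least $0.29$, and averaging gives a hard member of the family.

### E.1 Part (a)

**Construction.** Let $c=1000m^2$, $q=c^5$, $\Omega=[q]\cup\{\star\}$ and $z_0=(1,\dots,1)$. Declare the vertex $v_0=(1,\dots,1)$ of $[q]^D$ *open*. Open every other vertex independently with probability $c/q$.

Call a state *good* if it contains no $\star$ and its first $D$ coordinates form an open vertex. Set
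$$\pi(z)\propto\mathbf 1\{z\text{ good}\}+\varepsilon+W\,\mathbf 1\{z=(\star,\dots,\star)\}.$$
Choose $W$ so large that the entropy is at most 1 for every open set and every $\varepsilon\le1$. Then choose $\varepsilon>0$ with $n\varepsilon(q+1)(1+\log(W+1))\le0.01$.

This distribution is a mixture of at most $q^D+2$ products, so $\Lambda=O(D\log m)$. Each step leaves the good states with probability at most $\varepsilon(q+1)$. By (2), $\Delta\le N\log|\Omega|+1=O(N\log m)$.

**The serial trajectory.** A *line* is the set of vertices obtained by varying one coordinate. By Chernoff and union bounds, with probability at least $0.99$ every line has at least $c/2$ open vertices.

Consider only the updates to the first $D$ coordinates, and group them into maximal runs on the same coordinate. For large $T$, there are at least $TD/4$ runs with probability at least $0.9$. While the chain stays good, each run ends at a uniform open vertex of its line. It therefore ends where it began with probability at most $2/c$.

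So with probability at least $0.8$, the trajectory contains a *zigzag*. This is a sequence of open vertices $v_0,\dots,v_k$, with $k\ge TD/4$, in which consecutive vertices differ in exactly one coordinate and consecutive moves use different coordinates.

**The simulator.** The answer to a query is determined by the open vertices of one line, so we may reveal that whole line. Append one round that reveals a line through each vertex in the output. Stop the simulator if this would bring the total to $TD/4$ rounds or more. At most $m^2$ lines are then revealed.

Let $r(x)$ be the round in which an open vertex $x$ is first revealed, with $r(v_0)=0$. A *collision* is a pair of revealed open vertices $x,y$ that differ in one coordinate, such that $r(y)\le r(x)$ and some line of round $r(x)\ge1$ contains $x$ but not $y$.

A vertex outside a line is adjacent to at most one vertex on it. Vertices not yet revealed are independently open with probability $c/q$, and the expected number of revealed open vertices is at most $1+cm^2$. The expected number of collisions is therefore at most
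$$m^2\,(c/q)\,(1+cm^2)<0.01.$$

Suppose there is no collision. We claim that $r$ strictly increases along any revealed zigzag. Clearly $r(v_1)>r(v_0)$. Assume $r(v_i)>r(v_{i-1})$, and take a line of round $r(v_i)$ through $v_i$. It must contain $v_{i-1}$. If $r(v_{i+1})\le r(v_i)$, it must also contain $v_{i+1}$, which is impossible because the two moves use different coordinates.

Outputting a zigzag without a collision therefore takes at least $TD/4-1$ rounds. ∎

### E.2 Part (b)

**Construction.** Let $q=200m^3$, $\Omega=\{0\}\cup([\ell]\times[q])$ and $z_0=(0,\dots,0)$. Put $a_0=0$. For $1\le k\le\ell$, independently choose a secret symbol $a_k$ uniformly from $\{k\}\times[q]$.

Let $A_k(z)$ count the occurrences of $a_k$ in $z$. With $\gamma=200nN^2|\Omega|$, set
$$\pi(z)\propto1+\sum_{k=1}^\ell\gamma^kA_{k-1}(z)A_k(z).\tag{6}$$
Expanding the counts expresses $\pi$ as a mixture of at most $1+\ell N^2$ products, so $\Lambda=O(\log m)$. By (2),
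$$\Delta\le N\log|\Omega|+\log(2N^2\gamma^\ell)=O(\ell\log m).$$

**The serial trajectory.** Suppose point $j$ is updated, and $a_k$ with $k<\ell$ is the highest-indexed of the symbols $a_0,\dots,a_\ell$ in $z_{-j}$. The value $a_{k+1}$ has weight at least $\gamma^{k+1}$, while every other value has weight at most $2N^2\gamma^k$. So the step writes $a_{k+1}$, except with probability $1/(100n)$.

Barring these exceptions, and until $a_\ell$ appears, the first step writes $a_1$ and each step with $i_t\ne i_{t-1}$ writes the next secret. A repeated visit rewrites the same secret. For large $T$, at least $n/4$ steps change point with probability at least $0.9$. Hence $a_\ell$ appears with probability at least $0.8$.

**The simulator.** Consider an idealized run in which round $r$ is answered using only the constant term and the terms $k\le r$ of (6). These answers depend only on $a_1,\dots,a_r$.

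They are also the true answers if the queried states contain none of $a_r,\dots,a_\ell$. Indeed, each omitted term needs two of these symbols, and the updated point can supply only one.

In the idealized run, the queries of round $r$ are independent of $a_r,\dots,a_\ell$. An output produced in fewer than $\ell$ rounds is independent of $a_\ell$. The queries and output together contain at most $\ell mN+n\le2m^3$ symbols, and each matches an unrevealed secret with probability at most $1/q$.

The simulator therefore outputs $a_\ell$ in fewer than $\ell$ rounds with probability at most $0.01$. ∎
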